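# Function Approximation in Hilbert Spaces: The Exact Worst-Case Error of SAOC with Optimal Frequencies and a Matching Bound for Deterministic Sequential Methods

Claude

*Autonomous unpublished manuscript*

**Abstract**

Romero proved that a *Sequential Approximation with Optimal Coefficients (SAOC)* reaches, in the limit, the best residue that the given vectors allow. We prove a sharp version of this theorem for a finite number of terms. For every dictionary, every target $f$ and every vector $h$ of finite variation $\|h\|_1$, every *SAOC* satisfies

$$\|f-X_N\|^2\le\|f-h\|^2+\frac{\pi^2}{4}\,\frac{\|h\|_1^2}{N}.$$

The constant $\pi^2/4$ replaces the constant 4 of Barron, Cohen, Dahmen and DeVore, and it cannot be lowered. When optimal frequencies exist and are selected, we determine the worst-case error over all dictionaries exactly, for every $N$ and all nondegenerate values of $\|f\|$, $\|h\|$, $|\langle f,h\rangle|$ and $\|h\|_1$. In infinite dimension, no smaller worst-case error is possible for a deterministic method that obtains each term by maximizing a function of finitely many inner products. The lower bounds allow ties to be resolved unfavourably. Finally, we give a recurrence on two vectors that solves no linear system and attains the same error, provided that $N$ and these four numbers are known and its maxima exist.

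## 1 Introduction

A sequential method approximates a vector $f$ of a Hilbert space by taking vectors from a dictionary one at a time. In the *SAOC* of [Romero 2000], all the coefficients are recomputed at every step. The new vector must do at least as well as the best one-term correction of the residue. If it gives the smallest possible new residue, its parameter is called an *optimal frequency*. Both the orthogonal greedy algorithm and forward stepwise regression fit this definition.

The main theorem of that paper (Theorem 2) states that every *SAOC* $\{X_N\}$ converges to the projection of $f$ onto the closed span of the dictionary. The paper asks for an error bound in terms of $N$. It also suggests that the method should need fewer terms than other sequential methods.

For arbitrary targets and dictionaries, the best answers known to us are in [Barron et al. 2008]. Let $h$ be any vector of finite variation, and put $B=\|h\|_1^2-\|h\|^2$. The orthogonal greedy algorithm satisfies

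$$\|f-X_N\|^2\le\|f-h\|^2+4\|h\|_1^2/N, \tag{1}$$

and with optimal frequencies

$$\|f-X_N\|^2\le\|f-h\|^2+4B/N,\qquad \|f-X_N\|\le\|f-h\|+\sqrt{B/N}. \tag{2}$$

The order in $N$ cannot be improved for general dictionaries. We show that none of these bounds gives the true worst-case error, and we compute that error for optimal frequencies. In particular, for every $0<\theta\le\pi/2$ they satisfy

$$\sin^2\theta\,\|f-X_N\|^2\le\|f-h\|^2+\Big(1-\cos^{2N}\frac{\theta}{N}\Big)B.$$

This implies both inequalities in (2), and the coefficient of $B$ is the smallest possible for every $N$ and $\theta$.

The same lower bounds hold for all the deterministic sequential methods defined in Section 4.3. Thus Romero's suggestion is correct in a worst-case sense: no such method can guarantee a given accuracy with fewer terms than the *SAOC* with optimal frequencies.

The classical proofs follow one number, the norm of the residue. Ours follows a pair of vectors, which is rotated by a small angle at every step. The constant $\pi^2/4$ is the square of the total angle.

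Section 2 fixes the notation, and Section 3 contains the definitions and two lemmas. The upper and lower bounds are proved in Section 4. Compact dictionaries are treated in Section 5 and earlier work in Section 6. Section 7 gives the recurrence on two vectors, and Section 8 lists open questions.

## 2 Preliminaries

Let $H$ be a complex Hilbert space. All the proofs also apply to real spaces. Every *frequency* $\omega\in\Omega$ has an associated vector $v_\omega\ne0$, and the *dictionary* is $D=\{v_\omega/\|v_\omega\|:\omega\in\Omega\}$.

Let $K$ be the closed absolutely convex hull of $D$, and define

$$\|h\|_1=\inf\{M>0:h\in MK\},\qquad \|y\|_*=\sup_{g\in D}|\langle y,g\rangle|.$$

The number $\|h\|_1$ is the *variation* of $h$. It is finite on the span of $D$, and

$$\|h\|\le\|h\|_1,\qquad |\langle y,h\rangle|\le\|h\|_1\|y\|_*.$$

Suppose that $\|h\|_1\le M<\infty$, and put $B=M^2-\|h\|^2$. For every $y\in H$ and $\lambda\ge0$,

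$$\inf_{g\in D,\ |\xi|=1}\|y-\lambda M\xi g\|^2=\|y\|^2-2\lambda M\|y\|_*+\lambda^2M^2\le\|y-\lambda h\|^2+\lambda^2B. \tag{3}$$

For $N\ge1$ and $0<\theta\le\pi/2$ we write

$$\kappa_N(\theta)=1-\cos^{2N}(\theta/N).$$

We have $\kappa_N(\theta)\le N\sin^2(\theta/N)<\theta^2/N$, and $N\kappa_N(\theta)\to\theta^2$ as $N\to\infty$.

## 3 Definitions and basic properties

Given $g_1,g_2,\dots\in D$, let $P_k$ be the orthogonal projection onto $V_k=\operatorname{span}\{g_1,\dots,g_k\}$, with $V_0=\{0\}$. Put $Q_k=I-P_k$. The approximation with optimal coefficients is $X_k=P_kf$, and its residue is $r_k=Q_kf$.

**Definition.** The sequence $\{X_k\}$ is

- a *SAOC with optimality factors* $t_k\ge0$ if, for every $k\ge1$,
$$\|r_k\|^2\le\|r_{k-1}\|^2-t_k^2\|r_{k-1}\|_*^2; \tag{4}$$
- a *SAOC with optimal frequencies* if, for every $k\ge1$ and $g\in D$,
$$\|r_k\|\le\operatorname{dist}(f,\,V_{k-1}+\operatorname{span}\{g\}).$$

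**Remarks.**

- With all $t_k=1$, the first notion is exactly the *SAOC* of [Romero 2000]. Optimal frequencies satisfy (4) with $t_k=1$.
- Factors greater than 1 are allowed. They will be useful in Section 5.
- Optimal frequencies exist for finite dictionaries, but not in general. Statements about them assume that they exist at the steps considered.

**Lemma 1.** Let $\|h\|_1\le M<\infty$. The inequality

$$\forall\lambda\ge0\qquad \|r_k\|^2\le\|r_{k-1}-\lambda Q_{k-1}h\|^2+\lambda^2B_k \tag{5}$$

holds in the following cases:

(L1a) With $B_k=M^2/t_k^2$, if (4) holds and $t_k>0$.

(L1b) With $B_k=M^2-\|h\|^2$, if the frequency at step $k$ is optimal.

**Proof.**

(L1a) Since $r_{k-1}$ is orthogonal to $V_{k-1}$,

$$2\lambda\operatorname{Re}\langle r_{k-1},Q_{k-1}h\rangle=2\lambda\operatorname{Re}\langle r_{k-1},h\rangle\le2\lambda M\|r_{k-1}\|_*\le t_k^2\|r_{k-1}\|_*^2+\lambda^2M^2/t_k^2.$$

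Hence the right side of (5) is at least the right side of (4).

(L1b) The vector $y=r_{k-1}+\lambda P_{k-1}h$ belongs to $f+V_{k-1}$. By optimality, $\|r_k\|\le\|y-\lambda M\xi g\|$ for all $g\in D$ and $|\xi|=1$. Apply (3), noting that $y-\lambda h=r_{k-1}-\lambda Q_{k-1}h$. □

The next lemma combines the one-step inequalities (5).

**Lemma 2.** Let $h\in H$, $s\ge0$ and $0\le\theta_0\le\dots\le\theta_N\le\pi/2$. Put

$$\Delta_k=\theta_k-\theta_{k-1},\qquad s_0=s,\qquad s_k=s_{k-1}\cos\Delta_k,\qquad \sigma_k=s_{k-1}\sin\Delta_k.$$

Suppose that (5) holds at every step with $\Delta_k>0$. Then

$$\sin^2\theta_N\,\|r_N\|^2\le\|f\|^2-2s\cos\theta_0\operatorname{Re}\langle f,h\rangle+s^2\|h\|^2+\sum_{k:\,\Delta_k>0}\sigma_k^2B_k. \tag{6}$$

**Remark.** We have $\sigma_k^2=s_{k-1}^2-s_k^2$. If the increments $\Delta_k$ are equal and positive, then $\sum_k\sigma_k^2=s^2\kappa_N(\theta_N-\theta_0)$.

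**Proof.** Define

$$\Phi_k=\|\cos\theta_k\,r_k-s_kQ_kh\|^2+\|\sin\theta_k\,r_k\|^2.$$

The rotation

$$(p,q)\longmapsto(p\cos\Delta_k-q\sin\Delta_k,\ p\sin\Delta_k+q\cos\Delta_k)$$

preserves $\|p\|^2+\|q\|^2$. Applied to the two vectors in $\Phi_{k-1}$, it gives

$$\Phi_{k-1}=\|\cos\theta_k\,r_{k-1}-s_kQ_{k-1}h\|^2+\|\sin\theta_k\,r_{k-1}-\sigma_kQ_{k-1}h\|^2.$$

Since $Q_kQ_{k-1}=Q_k$ and $Q_k$ is a contraction, the first term is at least $\|\cos\theta_k\,r_k-s_kQ_kh\|^2$.

If $\Delta_k>0$, use (5) with $\lambda=\sigma_k/\sin\theta_k$. It shows that the second term is at least $\sin^2\theta_k\|r_k\|^2-\sigma_k^2B_k$. Thus $\Phi_k\le\Phi_{k-1}+\sigma_k^2B_k$.

If $\Delta_k=0$, then $\sigma_k=0$, and $\|r_k\|\le\|r_{k-1}\|$ gives $\Phi_k\le\Phi_{k-1}$.

Finally, $\Phi_N\ge\sin^2\theta_N\|r_N\|^2$, and $\Phi_0$ is the sum of the first three terms on the right of (6). □

## 4 Main results

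### 4.1 Convergence

**Theorem 1.** Let $\{X_N\}$ be a *SAOC* of $f\in H$ with optimality factors $t_k$, and suppose that $T_N=\sum_{k=1}^Nt_k^2>0$. Let $\|h\|_1<\infty$ and $0<\theta\le\pi/2$. Then:

(T1a) $\displaystyle \sin^2\theta\,\|f-X_N\|^2\le\|f-h\|^2+\frac{\theta^2}{T_N}\|h\|_1^2.$

(T1b) If $P$ is the orthogonal projection onto the closed span of $D$,

$$\|Pf-X_N\|^2\le\|Pf-h\|^2+\frac{\pi^2}{4T_N}\|h\|_1^2.$$

In particular, $X_N\to Pf$ whenever $T_N\to\infty$.

**Remarks.**

- With $t_k=1$, (T1b) contains Theorem 2 of [Romero 2000], whose remaining assertions follow from $X_N\to Pf$. The case $\theta=\pi/2$ of (T1a) improves (1).
- For $\varepsilon,\mu>0$ and $\tan^2\theta=\varepsilon/\mu$, the inequality $\theta<\tan\theta$ gives
$$\frac{\varepsilon^2+\theta^2\mu^2}{\sin^2\theta}<\frac{\varepsilon^2}{\sin^2\theta}+\frac{\mu^2}{\cos^2\theta}=(\varepsilon+\mu)^2. \tag{7}$$
So (T1a) is also stronger than $\|f-X_N\|\le\|f-h\|+\|h\|_1/\sqrt{T_N}$.

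**Proof.**

(T1a) Apply Lemma 2 and (L1a) with $M=\|h\|_1$, $s=1$, $\theta_0=0$ and $\Delta_k=\theta t_k^2/T_N$. The first three terms in (6) add up to $\|f-h\|^2$. Since $\sigma_k\le\Delta_k$, the last one is at most

$$M^2\sum_{k:\,t_k>0}\frac{\Delta_k^2}{t_k^2}=\frac{M^2\theta^2}{T_N}.$$

(T1b) Both $h$ and $X_N$ lie in the closed span of $D$. Take $\theta=\pi/2$ and subtract $\|f-Pf\|^2$ from both sides of (T1a). Convergence follows because $Pf$ is a limit of vectors of finite variation. □

### 4.2 Optimal frequencies

Given $f$, $h\ne0$ and a finite $M\ge\|h\|_1$, we write

$$A=\|f\|^2,\qquad U=|\langle f,h\rangle|,\qquad W=\|h\|^2,\qquad B=M^2-W.$$

We call $(A,U,W,M)$ the *data*, and we define

$$E_N(A,U,W,M)=\inf_{0\le\alpha<\theta\le\pi/2}\ \frac1{\sin^2\theta}\left(A-\frac{U^2\cos^2\alpha}{W+\kappa_N(\theta-\alpha)B}\right). \tag{8}$$

**Theorem 2.** Let $\{X_N\}$ be a *SAOC* of $f$ with optimal frequencies. Let $h\ne0$, $\|h\|_1\le M<\infty$ and $N\ge1$. Then:

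(T2a) $\|f-X_N\|^2\le E_N(A,U,W,M)$.

(T2b) For every $0<\theta\le\pi/2$,
$$\sin^2\theta\,\|f-X_N\|^2\le\|f-h\|^2+\kappa_N(\theta)B.$$

(T2c) If $h=f$,
$$\|f-X_N\|^2\le\frac{AB}{B+NA}\le\frac{M^2}{(1+\sqrt N)^2}.$$

**Remarks.**

- The method does not use $h$, $M$ or $N$. A single sequence satisfies all these bounds at once.
- Taking $\theta=\pi/2$ in (T2b) improves the first bound in (2). By (7), (T2b) also improves the second one.

**Proof.** Let $s\ge0$ and $0\le\alpha<\theta\le\pi/2$. Apply Lemma 2 and (L1b) with equally spaced angles from $\alpha$ to $\theta$. We obtain

$$\sin^2\theta\,\|f-X_N\|^2\le A-2s\cos\alpha\operatorname{Re}\langle f,h\rangle+s^2\big(W+\kappa_N(\theta-\alpha)B\big). \tag{9}$$

(T2a) Multiplying $h$ by a scalar of modulus 1, we may assume that $\langle f,h\rangle=U$. Now minimize over $s$.

(T2b) Take $s=1$ and $\alpha=0$ in (9).

(T2c) Here $U=W=A$. In (8) take $\alpha=B\Delta/A$ and $\theta=\alpha+N\Delta$, and let $\Delta\to0$. The expression in parentheses is

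$$A\alpha^2+NB\Delta^2+O(\Delta^4)=B(B/A+N)\Delta^2+O(\Delta^4).$$

Also $\sin^2\theta=(B/A+N)^2\Delta^2+O(\Delta^4)$, which gives the first inequality. The second is trivial if $B=0$. Otherwise it follows from $(A+B)(1/A+N/B)\ge(1+\sqrt N)^2$. □

The optimality of the frequencies cannot be dropped from Theorem 2. Choosing the vector most correlated with the residue can lose a factor arbitrarily close to $N$ in the squared error.

**Proposition 1.** Let $N\ge1$ and $0<B<1$. There are a finite dictionary and a vector $f$ such that optimal frequencies give $\|r_N\|^2\le B/N$, whereas one run of the orthogonal greedy algorithm gives $\|r_N\|^2\ge B(1-B)^N$.

**Proof.** Let $e_0,\dots,e_{N+1}$ be orthonormal. Put $a_0=1-B$, $a_k=a_{k-1}(1-a_{k-1})$ and

$$f=\sum_{k=1}^Na_{k-1}e_k+\sqrt{a_N}\,e_0,\qquad D=\{e_1,\dots,e_N,\ f\pm\sqrt B\,e_{N+1}\}.$$

Then $\|f\|^2=1-B$ and $\|f\|_1\le1$, so (T2c) gives the first claim.

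After selecting $e_1,\dots,e_{k-1}$ we have $\|r_{k-1}\|^2=a_{k-1}$. The largest correlation of $r_{k-1}$ with $D$ is $a_{k-1}$, and $e_k$ attains it. So the algorithm may select $e_1,\dots,e_N$, leaving $\|r_N\|^2=a_N$. Since $a_1=B(1-B)$ and $a_k\le B$ for $k\ge1$, we have $a_N\ge B(1-B)^N$. □

### 4.3 Lower bounds

**Definition.** A *deterministic sequential method* is given $f$, $N$ and possibly the data, but not the dictionary. At each of $N$ steps:

1. From this information and the vectors already received, it determines finitely many vectors $y_1,\dots,y_m\in H$ and a function $\Psi:\mathbb C^m\to\mathbb R$.
2. It receives a vector $g\in D$ that maximizes $\Psi(\langle y_1,g\rangle,\dots,\langle y_m,g\rangle)$.

Its output is any linear combination of the vectors received. In the lower bounds, the dictionary is a finite list and the first maximizer in the list is returned.

**Remarks.**

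- Matching pursuit and the orthogonal and relaxed greedy algorithms are of this type, with $m=1$ and $\Psi(z)=|z|$.
- The *SAOC* with optimal frequencies is also of this type. It maximizes $|\langle r_{k-1},g\rangle|^2/(1-\|P_{k-1}g\|^2)$, which is taken to be 0 on $V_{k-1}$.
- A procedure that may inspect the whole dictionary is not covered.

We construct a dictionary in which the vectors not yet selected cannot be distinguished from one another.

**Proposition 2.** Let $N\ge1$, $0<\alpha<\theta<\pi/2$ and $\Delta=(\theta-\alpha)/N$. Put $\rho^2=1/(\sin\theta\cos\theta)$. There are a dictionary of $N+2$ vectors in $\mathbb C^{N+2}$ and vectors $f,h$ such that:

(P2a) The data, with $M=\|h\|_1$ and $\langle f,h\rangle=U$, are given by

$$A=\cot\alpha+\tan\theta,\quad U=\frac1{\sin\alpha},\quad M^2=\cot\Delta+\cot\alpha,\quad B=\frac{\cot\Delta}{\cos^{2N}\Delta}.$$

(P2b) Some *SAOC* with optimal frequencies satisfies $\|f-X_N\|^2=\rho^2=E_N(A,U,W,M)$.

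(P2c) Let $H$ be infinite-dimensional. For every deterministic sequential method there is an isometric copy of this example in $H$ on which its error is at least $\rho$.

**Proof.** Let $e_0,\dots,e_{N+1}$ be an orthonormal basis. Put $\theta_k=\alpha+k\Delta$ and $s_k=\cos^k\Delta$. For $1\le k\le N$ define $c_k>0$ by

$$c_k^2=\cot\theta_{k-1}-\cot\theta_k=\frac{\sin\Delta}{\sin\theta_{k-1}\sin\theta_k}.$$

Set $B=\cot\Delta/s_N^2$ and

$$f=\sum_{k=1}^Nc_ke_k+\rho e_0,\qquad h=\sum_{k=1}^N\frac{\cos\theta_k}{s_k}c_ke_k+\frac{\cos\theta}{s_N}\rho e_0.$$

In this proof $P_k$ is the projection onto $\operatorname{span}\{e_1,\dots,e_k\}$, and $Q_k=I-P_k$. Put $u_k=\langle Q_kf,h\rangle$ and $w_k=\|Q_kh\|^2+B$. We claim that, for $0\le k\le N$,

$$u_k=\frac1{s_k\sin\theta_k},\qquad w_k=\frac{\cot\Delta+\cot\theta_k}{s_k^2}=\frac{\sin\theta_{k+1}}{s_k^2\sin\Delta\sin\theta_k}. \tag{10}$$

For $k=N$ this follows from the values of $\rho$ and $B$. If it holds for some $k\ge1$, then

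$$s_ku_{k-1}=s_ku_k+c_k^2\cos\theta_k=\frac{\sin\theta_{k-1}+\cos\theta_k\sin\Delta}{\sin\theta_{k-1}\sin\theta_k}=\frac{\cos\Delta}{\sin\theta_{k-1}},$$

$$s_k^2w_{k-1}=s_k^2w_k+c_k^2\cos^2\theta_k=\frac{\sin\theta_{k+1}\sin\theta_{k-1}+\cos^2\theta_k\sin^2\Delta}{\sin\Delta\sin\theta_{k-1}\sin\theta_k}=\frac{\cos^2\Delta\,\sin\theta_k}{\sin\Delta\sin\theta_{k-1}}.$$

This proves (10) by descending induction. In particular,

$$c_k\sqrt{w_{k-1}}=u_{k-1}\qquad(1\le k\le N). \tag{11}$$

Put $M=\sqrt{w_0}$, so that $M^2=\|h\|^2+B$. The dictionary is the list $g_1,\dots,g_{N+2}$ defined by

$$Mg_k=P_{k-1}h+\sqrt{w_{k-1}}\,e_k\quad(1\le k\le N),$$

$$Mg_{N+1}=h+\sqrt B\,e_{N+1},\qquad Mg_{N+2}=h-\sqrt B\,e_{N+1}.$$

These are unit vectors, and $\operatorname{span}\{g_1,\dots,g_k\}=\operatorname{span}\{e_1,\dots,e_k\}$ for $k\le N$. Let $S_k=\operatorname{span}\{f,e_1,\dots,e_k\}$. The property that we need is

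$$Mg_l-h\ \perp\ S_{k-1}\qquad(1\le k\le N,\ \ k\le l\le N+2). \tag{12}$$

It is clear for $l>N$. For $l\le N$ we have $Mg_l-h=\sqrt{w_{l-1}}\,e_l-Q_{l-1}h$. This vector is orthogonal to $e_1,\dots,e_{l-1}$, and it is orthogonal to $f$ by (11).

(P2a) The sum of the $c_k^2$ telescopes, so $A=\cot\alpha-\cot\theta+\rho^2=\cot\alpha+\tan\theta$. The values of $U$ and $M$ come from (10).

Since $h=M(g_{N+1}+g_{N+2})/2$, we have $\|h\|_1\le M$. By (12), $\|f\|_*=U/M$. Hence $U\le\|h\|_1\|f\|_*$ gives $\|h\|_1\ge M$.

(P2b) Suppose that $g_1,\dots,g_{k-1}$ have been selected. By (12), all the remaining vectors have the same projection onto $S_{k-1}$. So they all reduce the error by the same amount, and $g_k$ is an optimal choice. After $N$ steps the residue is $\rho e_0$, and (T2a) gives $\rho^2\le E_N$.

Conversely,

$$W+\kappa_N(\theta-\alpha)B=M^2-Bs_N^2=\cot\alpha,\qquad U^2\cos^2\alpha=\cot^2\alpha.$$

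At the given angles, the expression in (8) therefore equals $\tan\theta/\sin^2\theta=\rho^2$.

(P2c) Take an orthonormal basis $z_0,\dots,z_{N+1}$ such that $S_k=\operatorname{span}\{z_0,\dots,z_k\}$. We build a linear isometry $J$ into $H$ while the method runs. Let $Jz_0$ be any unit vector. This defines the target $Jf$.

At step $k$, the map $J$ is already defined on $S_{k-1}$, and the method produces $y_1,\dots,y_m$ and $\Psi$. Choose a unit vector $Jz_k$ orthogonal to $JS_{k-1}$ and to all the vectors $y_i$ produced at steps $1,\dots,k$. Let $\Pi$ be the projection onto $S_{k-1}$, and give $g_l$ the score

$$\Psi(\langle y_1,J\Pi g_l\rangle,\dots,\langle y_m,J\Pi g_l\rangle).$$

By (12), the scores for $l\ge k$ coincide. So the first maximizer $g_j$ has $j\le k$. It lies in $S_k$, and we return $Jg_j$.

After step $N$, choose a unit vector $Jz_{N+1}$ orthogonal to $JS_N$ and to all the vectors $y_i$ produced. The vectors produced at step $k$ are orthogonal to $Jz_l$ for every $l\ge k$. Hence the scores used above are the true scores of the vectors $Jg_l$.

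We have therefore described the run of the method on the list $Jg_1,\dots,Jg_{N+2}$. Its output lies in $J\operatorname{span}\{e_1,\dots,e_N\}$, which is at distance $\rho$ from $Jf$. □

**Theorem 3.** Let $H$ be infinite-dimensional and $N\ge1$. Let $A,U,W,M$ be positive numbers with $U^2<AW$ and $W<M^2$. Then:

(T3a) There are a finite dictionary, vectors $f,h$ with these data and $\|h\|_1=M$, and a *SAOC* with optimal frequencies such that
$$\|f-X_N\|^2=E_N(A,U,W,M).$$

(T3b) For every deterministic sequential method there are a finite dictionary and vectors $f,h$ with these data and $\|h\|_1=M$ on which the squared error is at least $E_N(A,U,W,M)$.

(T3c) Let $0<\theta\le\pi/2$. Over all data, the coefficient $\kappa_N(\theta)$ in (T2b) cannot be replaced by a smaller number. The constant $\theta^2$ in (T1a), with $T_N=N$, cannot be replaced by a smaller one valid for all $N$. Both assertions remain true if $X_N$ is replaced by the output of any deterministic sequential method.

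**Remarks.**

- The hypotheses exclude only the degenerate cases in which $f$ and $h$ are orthogonal or parallel, or $B=0$.
- Maurey's sampling argument [Pisier 1981] bounds the squared error of best $N$-term approximation by $\|f-h\|^2+B/N$. For large $N$, the cost of finding the terms by a deterministic sequential method is thus exactly a factor $\pi^2/4$ in the second summand.

**Proof.**

(T3a), (T3b) Suppose first that $N=1$. Take $f,h$ with the prescribed norms and inner product, and a unit vector $e$ orthogonal to both. Let $D=\{(h\pm\sqrt B\,e)/M\}$. As in (P2a), $\|h\|_1=M$. The best approximation by either vector has squared error $A-U^2/M^2$. This is the value of the expression in (8) at $\alpha=0$, $\theta=\pi/2$. By (T2a) it equals $E_1$.

Now let $N\ge2$. Multiplying $f$ by $c>0$ multiplies both $E_N$ and $\rho^2$ by $c^2$. Multiplying $h$ and $M$ by a common positive number changes neither. The arguments for (P2b) and (P2c) apply unchanged after these scalings. So it is enough to show that the pair

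$$\Big(\frac B{M^2},\ \frac{U^2}{AW}\Big)$$

takes every value in $(0,1)^2$ in Proposition 2.

Fix $\beta\in(0,1)$. For $0<\Delta\le\pi/(2N)$, define $\alpha\in(0,\pi/2)$ and $\theta$ by

$$\cot\alpha=\Big(\frac1{\beta\cos^{2N}\Delta}-1\Big)\cot\Delta,\qquad\theta=\alpha+N\Delta.$$

The angle $\theta$ depends continuously on $\Delta$. It tends to 0 with $\Delta$ and exceeds $\pi/2$ at $\Delta=\pi/(2N)$. Let $\Delta^*$ be the least value at which $\theta=\pi/2$.

For $0<\Delta<\Delta^*$, Proposition 2 applies. It gives $B/M^2=\beta$ and

$$\frac{U^2}{AW}=\frac1{\sin^2\alpha\,(\cot\alpha+\tan\theta)\,(1-\beta)(\cot\Delta+\cot\alpha)}.$$

This ratio tends to 0 as $\Delta\to\Delta^*$. As $\Delta\to0$, we have $\alpha,\theta\to0$ and $\cot\Delta/\cot\alpha\to\beta/(1-\beta)$, so the ratio tends to 1. By continuity it takes every value in $(0,1)$.

(T3c) Use Proposition 2 with angles $0<\alpha<\theta'<\theta$. By (P2a) and the computation in (P2b),

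$$\|f-h\|^2+\kappa_N(\theta'-\alpha)B=A-2U+\cot\alpha=\tan\theta'-2\tan(\alpha/2).$$

Since $\rho^2\sin^2\theta\ge\rho^2\sin^2\theta'=\tan\theta'$, we obtain

$$\rho^2\sin^2\theta>\|f-h\|^2+\kappa_N(\theta'-\alpha)B.$$

Letting $\theta'-\alpha\to\theta$ proves the first assertion.

For the second, keep $\alpha$ and $\theta'$ fixed and let $N\to\infty$. Then $B/M^2\to1$ and $N\kappa_N(\theta'-\alpha)\to(\theta'-\alpha)^2$. So a valid constant is at least $(\theta'-\alpha)^2$, and hence at least $\theta^2$.

By (P2c), both arguments apply to every deterministic sequential method. □

## 5 Compact dictionaries

Dictionaries whose hull has small entropy, such as those of shallow ReLU networks, allow faster rates. Theorem 1 covers them through factors $t_k$ greater than 1.

In this section $H$ is real and $D\ne\{0\}$ is a nonempty compact set. Its elements need not be unit vectors, since (L1a) and Theorem 1 do not use the normalization.

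Let $\varepsilon_j$ be the infimum of the radii for which $2^j$ balls cover $K$. Put $\eta_j=(j!\,\mathrm{vol}_j)^{1/j}\varepsilon_j$, where $\mathrm{vol}_j$ is the volume of the unit ball of $\mathbb R^j$. Then $\eta_j=O(\sqrt j\,\varepsilon_j)$. Lemma 2.1 of [Li & Siegel 2024] states that any $g_1,\dots,g_j\in D$ satisfy

$$\prod_{k=1}^j\operatorname{dist}(g_k,\operatorname{span}\{g_1,\dots,g_{k-1}\})\le\eta_j^{\,j}. \tag{13}$$

**Corollary 1.** In this setting, suppose that $|\langle r_{k-1},g_k\rangle|\ge\tau_k\|r_{k-1}\|_*$ for $1\le k\le N$, where $\tau_k\ge0$. Let $\tau_1^*\ge\dots\ge\tau_N^*$ be these numbers in decreasing order. Then (T1a) and (T1b) hold with either of the values

$$T_N=\frac{N(\tau_1\cdots\tau_N)^{2/N}}{\eta_N^2},\qquad T_N=\sum_{j=1}^N\frac{(\tau_j^*)^2}{\eta_j^2},$$

provided that the value is positive.

**Remarks.**

- The first value gives the entropy rate of [Li & Siegel 2024] and [Xu & Xu 2024] for arbitrary targets. The constant is $\pi^2/4$, where the recursion behind (1) gives 4.
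- Suppose that $\varepsilon_j=O(j^{-1/2-\gamma})$ with $\gamma>0$ and that $\{\tau_j\}$ is nonincreasing. The second value gives $X_N\to Pf$ as soon as $\sum_j\tau_j^2j^{2\gamma}=\infty$. This includes $\tau_j=j^{-1/2-\gamma}$, the endpoint not covered by Remark 2 of [Xu & Xu 2024].

**Proof.** Put $d_k=\|Q_{k-1}g_k\|$. If $d_k>0$, then

$$\|r_{k-1}\|^2-\|r_k\|^2=|\langle r_{k-1},g_k\rangle|^2/d_k^2,$$

so (4) holds with any $t_k\le\tau_k/d_k$. If $d_k=0$ and $\tau_k>0$, then $\|r_{k-1}\|_*=0$ and (4) holds with every $t_k$. The first value now follows from (13) and the inequality between the arithmetic and geometric means.

For the second value, order the indices so that $d_{k_1}\ge\dots\ge d_{k_N}$. Apply (13) to $g_{k_1},\dots,g_{k_j}$, taken in their original order. Removing vectors from the list can only increase the distances, so $d_{k_j}\le\eta_j$. Hence $d_{k_j}\le\bar\eta_j=\min_{i\le j}\eta_i$, and we may take $t_{k_j}=\tau_{k_j}/\bar\eta_j$. Since $1/\bar\eta_j$ is nondecreasing, the rearrangement inequality gives

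$$\sum_jt_{k_j}^2\ge\sum_j(\tau_j^*)^2/\bar\eta_j^2\ge\sum_j(\tau_j^*)^2/\eta_j^2.\qquad\square$$

## 6 Related work

### 6.1 Greedy approximation

The one-step inequality (3) is the classical one, behind Maurey's argument [Pisier 1981] and the rate $N^{-1/2}$ of [Jones 1992] and [Barron 1993]. For the orthogonal greedy algorithm that rate is due to [DeVore & Temlyakov 1996]. Convergence of its weak version under the condition $\sum t_k^2=\infty$ is due to [Temlyakov 2000]. What is new in Theorem 1 is the inequality, not this condition.

Comparisons with an arbitrary $h$ go back to [Lee et al. 1996]. The closest results to ours are Theorems 2.3 and 2.4 of [Barron et al. 2008], quoted in (1) and (2). In that paper the method with optimal frequencies is called the stepwise projection algorithm. Its proofs estimate $\langle r_{k-1},f-h\rangle$ separately at each step by the Cauchy–Schwarz inequality. These estimates cannot all be tight while the residue changes direction, and Lemma 2 avoids them.

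Slow convergence on targets with two terms was shown in [DeVore & Temlyakov 1996]; see also [Burusheva & Temlyakov 2019]. Propositions 1 and 2 borrow the device of placing a vector midway between two elements of the dictionary that are never selected.

Entropy rates were obtained in [Siegel & Xu 2022] and [Li & Siegel 2024]. The use of the distances $d_k$ in Section 5 is taken from that work.

### 6.2 Worst-case analysis in optimization

Choosing an isometry while the method runs, as in (P2c), is the resisting-oracle technique of [Nemirovski & Yudin 1983]. Lower bounds of order $1/N$ for Frank–Wolfe methods follow from sparsity alone [Jaggi 2013]. In our setting, an argument based on sparsity alone cannot pass Maurey's constant 1.

Exact worst-case analysis of first-order methods was developed in [Drori & Teboulle 2014]. The principle that a bound for a method with subspace optimization may be shared by a method with fixed steps appears in [Drori & Taylor 2020]. The next section is an instance of it.

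The factor $\cos^N(\pi/2N)$ is familiar from turning a vector by successive projections [von Neumann 1932]. We do not know of an earlier use of it in greedy approximation.

## 7 An implementation without linear systems

The rotation in Lemma 2 can be carried out by the algorithm itself. The resulting method updates two vectors and performs one ordinary correlation search at each step. We assume that these searches attain their maxima, as they do when $D$ is compact.

**Algorithm.** The parameters are $N\ge1$, $M>0$, $s\ge0$ and $0\le\alpha<\theta\le\pi/2$.

1. Put $\Delta=(\theta-\alpha)/N$, $p_0=f\cos\alpha$ and $q_0=f\sin\alpha$.
2. For $k=1,\dots,N$:
   - Put $p_k=p_{k-1}\cos\Delta-q_{k-1}\sin\Delta$ and $y_k=p_{k-1}\sin\Delta+q_{k-1}\cos\Delta$.
   - Choose $g_k\in D$ and $|\xi_k|=1$ with $\langle y_k,\xi_kg_k\rangle=\|y_k\|_*$.
   - Put $\sigma_k=s\cos^{k-1}\Delta\,\sin\Delta$ and $q_k=y_k-\sigma_kM\xi_kg_k$.
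3. Return $Y_N=f-q_N/\sin\theta$.

**Theorem 4.** Suppose that the maxima in step 2 are attained. Then:

(T4a) $Y_N$ is a linear combination of $g_1,\dots,g_N$. For every $h$ with $\|h\|_1\le M$, inequality (9) holds with $Y_N$ in place of $X_N$.

(T4b) If $s=1$ and $\alpha=0$, then $Y_N$ is a convex combination of the vectors $M\xi_kg_k$, and for every such $h$
$$\sin^2\theta\,\|f-Y_N\|^2\le\|f-h\|^2+\kappa_N(\theta)(M^2-\|h\|^2).$$

(T4c) For data as in Theorem 3, there are $s,\alpha,\theta$, depending only on $N$ and the data, such that $\|f-Y_N\|^2\le E_N(A,U,W,M)$.

**Proof.**

(T4a) Composing the rotations, we find

$$q_N=f\sin\theta-\sum_{k=1}^N\sigma_k\cos\big((N-k)\Delta\big)\,M\xi_kg_k. \tag{14}$$

So $Y_N$ lies in the span of the selected vectors.

Put $s_k=s\cos^k\Delta$ and $\Phi_k=\|p_k-s_kh\|^2+\|q_k\|^2$. The rotation by $\Delta$ sends $(p_{k-1}-s_{k-1}h,\ q_{k-1})$ to $(p_k-s_kh,\ y_k-\sigma_kh)$. By (3),

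$$\|q_k\|^2\le\|y_k-\sigma_kh\|^2+\sigma_k^2B.$$

Thus $\Phi_k\le\Phi_{k-1}+\sigma_k^2B$, and

$$\sin^2\theta\,\|f-Y_N\|^2=\|q_N\|^2\le\Phi_0+s^2\kappa_N(\theta-\alpha)B.$$

Expanding $\Phi_0$ gives (9).

(T4b) The inequality is a case of (T4a). The weights in (14) are nonnegative, so it remains to compute their sum.

Rotating the pair of numbers $(s_{k-1},0)$ by $\Delta$ and subtracting $(0,\sigma_k)$ gives $(s_k,0)$. After $N$ such steps, the second coordinate reads

$$0=s\sin(N\Delta)-\sum_{k=1}^N\sigma_k\cos\big((N-k)\Delta\big).$$

For $s=1$ and $\alpha=0$, the weights in (14) therefore add up to $\sin\theta$.

(T4c) The proof of Theorem 3 shows that the infimum in (8) is attained. Take minimizing angles and

$$s=\frac{U\cos\alpha}{W+\kappa_N(\theta-\alpha)B}.$$

Multiply $h$ by a scalar of modulus 1 so that $\langle f,h\rangle=U$, and apply (T4a). □

## 8 Future work

- Theorem 3 concerns deterministic methods. We do not know whether randomized selection can bring the constant below $\pi^2/4$, towards Maurey's constant 1.
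- The algorithm of Section 7 needs $N$ and $M$ in advance, whereas the *SAOC* needs neither. It would be useful to have a recurrence with bounded memory that keeps the constant $\pi^2/4$ without them.
- Our lower bounds range over all dictionaries. We do not claim that Corollary 1 has the best constant for a given entropy, and the exact error for a fixed family of networks remains to be determined.
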